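# FORK: Near-Optimal Φ-Regret with Few Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner with full information can attain $O(\sqrt T)$ external regret while changing its action only $O(\sqrt T)$ times. Swap regret, linear swap regret and general $\Phi$-regret are harder to control in this way. Their algorithms play fixed points, which can jump under arbitrarily small updates, and the generic remedy of batching gives $T^{2/3}$ for regret plus switches. We introduce FORK, an algorithm that removes this polynomial loss. For every finite class $\Phi$ of maps on any action set, and every oblivious payoff sequence, its realized $\Phi$-regret plus its number of switches is $O(\sqrt{T\log|\Phi|}\,\log T)$ in expectation, with a corresponding high-probability bound. Under a hard budget of $S$ switches, its regret is $\tilde O(T\log|\Phi|/S+\sqrt{T\log|\Phi|})$. Both rates match the lower bounds for external regret up to logarithmic factors. The result extends to finite-dimensional classes and gives $\tilde O(d\sqrt T)$ for linear swap regret on every convex body. We also show that Blackwell's condition alone cannot yield such a result: an approachability problem with two constraints requires $T^{2/3}$.

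## 1 Introduction

Changing a decision is often expensive, so online learners are commonly charged for every switch. For external regret with full information, the charge does not affect the rate. Regret and switches can both be kept at $O(\sqrt{T\log N})$ for $N$ actions (Kalai and Vempala, 2005; Geulen et al., 2010), and the full trade-off is known up to logarithms (Altschuler and Talwar, 2018). With bandit feedback, the same charge raises the rate to $T^{2/3}$ (Dekel et al., 2014).

Many applications need a stronger benchmark than the best fixed action. *$\Phi$-regret* compares the actions $x_1,\dots,x_T$ with $\phi(x_1),\dots,\phi(x_T)$ for every map $\phi$ in a class $\Phi$ (Greenwald and Jafari, 2003). It includes the internal, swap and linear swap regrets that underlie correlated equilibria. Without switching costs, $O(\sqrt{T\log|\Phi|})$ is attainable. This leaves the following question.

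> *When switches are costly, is the rate for $\Phi$-regret $\sqrt T$, as for experts, or $T^{2/3}$, as for bandits?*

The standard algorithm keeps exponential weights over $\Phi$ and plays a stationary distribution of the resulting Markov chain. Two obstacles arise in making it lazy. First, slowly moving weights need not give slowly moving stationary distributions. Second, holding an independently sampled action for $T/S$ rounds at a time can create fluctuations of order $T/\sqrt S$, which the maximum over $\phi$ turns into regret. Batching accepts this loss and gives $T^{2/3}$ in total. To our knowledge, no better exponent was known for general $\Phi$, for linear swap regret on general convex bodies, or for realized swap regret.

Our **main contribution** is to show that the rate is $\sqrt T$, up to a logarithmic factor, for every finite $\Phi$. FORK works in epochs and uses only two actions in each. It slowly shifts probability between them according to a cumulative payoff difference. When the actions and this statistic come from two branches of a forked random walk, the shift produces *negative* expected regret. This cancels both the cost of stale weights and the sampling fluctuations.

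Our **second contribution** is a separation. We give an approachability problem with two constraints whose optimal error with $S$ switches is $\Theta(T/\sqrt S)$. Switching costs therefore distinguish $\Phi$-regret from general approachability, although both admit $\sqrt T$ rates when switching is free.

**Other related works.** Appendix A discusses earlier results and the origins of the tools we use.

## 2 Problem Formulation

**1) Protocol.** Let $\mathcal X$ be a measurable action set, and let $\Phi$ be a class of maps $\mathcal X\to\mathcal X$ with $(\phi,x)\mapsto\phi(x)$ measurable. An oblivious adversary fixes measurable payoffs $u_1,\dots,u_T:\mathcal X\to[0,1]$, where $T\ge2$. In round $t$ the learner picks $x_t$, possibly at random, and then observes $u_t$.

**2) Performance Metric.**

**Definition 2.1 (Regret and switches).**
$$
R_t(\phi)=\sum_{s=1}^t\big[u_s(\phi(x_s))-u_s(x_s)\big],\qquad 
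\mathrm{Reg}_T=\sup_{\phi\in\Phi}R_T(\phi),\qquad 
\mathrm{Sw}_T=\sum_{t=1}^{T-1}\mathbf 1\{x_{t+1}\ne x_t\}.
$$

This is the *realized* regret. A bound on $\mathbb E\,\mathrm{Reg}_T$ is stronger than a bound on the pseudo-regret $\sup_\phi\mathbb E R_T(\phi)$.

**3) Objective.** With a switching cost $c$, the learner minimizes $\mathrm{Reg}_T+c\,\mathrm{Sw}_T$. With a switching budget $S$, it minimizes $\mathrm{Reg}_T$ subject to $\mathrm{Sw}_T\le S$. Obliviousness is needed already for external regret, since an adaptive adversary can always punish the previous action.

## 3 The FORK Algorithm

Fix a prior $\pi$ on $\Phi$, an action $x^\circ$, and an integer $J\ge1$. Set
$$m=2^J,\qquad \gamma=\frac1{384\,mJ^2}.$$

**1) A regularized chain.** Given a distribution $w$ on $\Phi$, let $\psi$ be the random map that equals the constant $x^\circ$ with probability $1/m$ and is otherwise drawn from $w$. Applying independent copies of $\psi$ defines a Markov chain with kernel $Pf(x)=\mathbb E f(\psi(x))$.

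The reset gives this chain a stationary law $\nu$ that can be sampled exactly. Start at $x^\circ$ and apply $k$ independent maps from $w$, where $k\ge0$ is drawn with probability $\frac1m(1-\frac1m)^k$. Conditioning on whether $k=0$ shows that $\nu P=\nu$.

**Algorithm 1 (FORK).** Repeat the following epoch until round $T$. Rounds within an epoch are numbered from 1.

1. Set $w(d\phi)\propto e^{\gamma R(\phi)}\pi(d\phi)$, where $R$ is the realized regret so far. This determines $P$ and $\nu$.
2. Draw $a$ and $z_0$ independently from $\nu$.
3. Draw $n$ uniformly from $\{1,2,4,\dots,2^{J-1}\}$, and then $i$ uniformly from $\{0,\dots,n-1\}$.
4. Run two independent walks from $a$. The first takes $n$ steps and ends at $b$. The second takes $i$ steps and ends at $z_1$.
5. Draw $\tau$ uniformly from $\{1,\dots,m\}$ and a fair bit $B_1$. Set $p_1=1/2$.
6. For $t=1,\dots,\tau$:
   - Play $z_{B_t}$ and observe the payoff function $v_t$.
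   - Set $p_{t+1}=p_t+\dfrac{v_t(a)-v_t(b)}{4m}$.
   - Obtain $B_{t+1}$ by flipping $B_t$ with a fresh coin. The flip probability is $(p_t-p_{t+1})_+/p_t$ if $B_t=1$, and $(p_{t+1}-p_t)_+/(1-p_t)$ if $B_t=0$.

**2) A slowly moving bit.** Write $V_t=v_1+\dots+v_t$. We always have $p_t\in[\frac14,\frac34]$ and $|p_{t+1}-p_t|\le\frac1{4m}$. Hence each flip has conditional probability at most $1/m$, whatever the past. By induction, conditionally on steps 2–4,
$$
\Pr(B_t=1)=p_t=\frac12+\frac{V_{t-1}(a)-V_{t-1}(b)}{4m}. \tag{1}
$$

**3) Computation.** An epoch lasts about $m/2$ rounds on average and uses $O(m)$ samples from $w$ in expectation. No fixed point is computed. For swap regret on $N$ actions with the uniform prior, $w$ is a product distribution over $\phi(1),\dots,\phi(N)$, so FORK runs in expected polynomial time. In general, it needs a sampler for exponential weights on $\Phi$.

## 4 Theoretical Analysis

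### 4.1 Setup and Assumptions

**Assumption 4.1 (Complexity $\Lambda$).** One of the following holds.

(a) $\Phi$ is finite with $|\Phi|\ge2$. Then $\pi$ is uniform and $\Lambda=\log|\Phi|$.

(b) $\Phi=\{\phi_\theta:\theta\in\Theta\}$ for a convex body $\Theta\subset\mathbb R^D$, and $\theta\mapsto u_t(\phi_\theta(x))$ is concave for all $t$ and $x$. Then $\pi$ is uniform on $\Theta$ and $\Lambda=D\log T$.

Case (a) places no restriction on the number of actions or on the form of the maps. Case (b) covers concave payoffs on a convex set, with affine or bounded-degree polynomial self-maps.

### 4.2 Results and Regret Analysis

**Theorem 4.2 (Regret and switches of FORK).** Suppose Assumption 4.1 holds. For every $\ell>0$, with probability at least $1-3e^{-\ell}$,
$$
\mathrm{Reg}_T\le 384\,mJ^2(\Lambda+\ell)+\frac{9T}{m}+9\ell+5
\qquad\text{and}\qquad
\mathrm{Sw}_T\le\frac{5T}m+4\ell .
$$
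Moreover,
$$
\mathbb E\,\mathrm{Reg}_T\le384\,mJ^2\Lambda+\frac{6T}m+8
\qquad\text{and}\qquad
\Pr(x_{t+1}\neq x_t)\le\frac5m\quad\text{for every }t. \tag{2}
$$

**Proof:** See Appendix C.

**Corollary 4.3 (Costs and budgets).** Suppose Assumption 4.1 holds.

(i) For $1\le c\le T$ and $\ell>0$, a suitable $m$ gives, with probability at least $1-3e^{-\ell}$,
$$\mathrm{Reg}_T+c\,\mathrm{Sw}_T=O\big(\sqrt{cT(\Lambda+\ell)}\,\log T+c\ell\big).$$
A suitable $m$ also gives $O(\sqrt{cT\Lambda}\,\log T)$ in expectation.

(ii) For every integer $1\le S\le T$, there is a learner that never makes more than $S$ switches and satisfies
$$\mathbb E\,\mathrm{Reg}_T=O\Big(\frac{T\Lambda\log^2T}{S}+\sqrt{T\Lambda}\,\log T\Big).$$

**Proof:** See Appendix D.

**Remark 4.4 (Optimality).** External regret on $N$ actions is the case of $N$ constant maps. Altschuler and Talwar (2018) show that its minimax rate with budget $S$ is $\min\{\tilde\Theta(T\log N/S),T\}$ for $S=O(\sqrt{T\log N})$, and $\tilde\Theta(\sqrt{T\log N})$ for larger $S$. Corollary 4.3(ii) therefore determines the worst-case rate over classes of a given size, for every budget, up to logarithmic factors. Batching gives $T\sqrt{\Lambda/S}$.

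**Comparing to stable fixed points.** For swap regret, the stationary distribution of the Blum–Mansour algorithm moves slowly (Chen and Peng, 2020). Lazy sampling then gives a $\sqrt T$ rate for *pseudo*-regret.

This stability fails for general classes. Take $\mathcal X=\{0,1\}^k$ and the two maps that drop the first bit and append a 0 or a 1. Weight $s$ on the second map gives the unique stationary law $\mathrm{Bernoulli}(s)^{\otimes k}$. Near $s=1/2$, a change of order $k^{-1/2}$ moves this law by a constant in total variation. Here $k$ is arbitrary although $|\Phi|=2$. FORK never compares the stationary laws of different epochs.

**Proof Sketch.** Within an epoch, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$, and define
$$
Q(f,g)=\frac1J\sum_{j=0}^{J-1}2^{-j}\big\langle(I-P^{2^j})f,\,(I-P^{2^j})g\big\rangle,
\qquad
\mathcal E(f)=\mathbb E_{x\sim\nu,\,\psi}\big(f(\psi(x))-f(x)\big)^2 .
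$$
Write $Q(f)=Q(f,f)$. The fork makes the expected regret against $\psi$ in round $t$ exactly $-Q(V_{t-1},v_t)/(4m)$. Because $Q$ is symmetric, these terms telescope to $-Q(V_\tau)/(8m)+O(1)$, whatever the order of the payoffs.

Exponential weights pays $\gamma$ times the second moment of the epoch's regret, and that moment is $O(\mathbb E\,\mathcal E(V_\tau))$. The following lemma shows that the negative mean covers this payment, with no assumption on how fast the chain mixes.

**Lemma 4.5 (The fork controls the variance).** For every measurable $V:\mathcal X\to[0,m]$,
$$\mathcal E(V)\le2J^2Q(V)+2m .$$

Each epoch therefore costs only $O(1)$ regret, although it may last $m$ rounds.

## 5 Consequences and Limits

We consider three questions. **(Q1)** What follows for standard notions of regret? **(Q2)** What remains true against adaptive adversaries? **(Q3)** Does the result extend to approachability?

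**Q1: Standard classes.** Corollary 4.3(i) with $c=1$ gives the following bounds.

| Regret | $\Lambda$ | $\mathbb E[\mathrm{Reg}_T+\mathrm{Sw}_T]$ |
|---|---|---|
| Internal, $N$ actions | $\le2\log N$ | $O(\sqrt{T\log N}\,\log T)$ |
| Swap, $N$ actions | $N\log N$ | $O(\sqrt{TN\log N}\,\log T)$ |
| Linear swap, convex body in $\mathbb R^d$ | $d(d+1)\log T$ | $O(d\sqrt T\log^{3/2}T)$ |

In the last row, the order $d\sqrt T$ cannot be improved in general, even when switching is free (Anagnostides et al., 2026).

The result also covers payoffs $f_t(x_{t-H},\dots,x_t)\in[0,1]$ with memory $1\le H\le T/2$, fixed in advance and revealed after each round. The comparator is now the counterfactual payoff $f_t(\phi(x_{t-H}),\dots,\phi(x_t))$. Run FORK on $u_t(x)=f_t(x,\dots,x)$. The two regrets have identical terms in all but $H(\mathrm{Sw}_T+1)$ rounds, and the remaining terms differ by at most 2. Taking $c=2H$ gives expected policy $\Phi$-regret $O(\sqrt{HT\Lambda}\,\log T)$.

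**Q2: Movement against adaptive adversaries.**

**Corollary 5.1.** Under Assumption 4.1, there is a deterministic choice of mixed strategies $\mu_t$ such that, even for adaptively chosen payoffs,
$$
\|\mu_{t+1}-\mu_t\|_{\rm TV}\le\frac5m
\quad\text{and}\quad
\sup_{\phi\in\Phi}\sum_{t=1}^T\mathbb E_{x\sim\mu_t}\big[u_t(\phi(x))-u_t(x)\big]\le384\,mJ^2\Lambda+\frac{6T}m+8 .
$$

*Proof.* Let $\mu_t$ be the law of FORK's action on the fixed input $u_1,\dots,u_{t-1}$. By (2), both inequalities hold for every payoff sequence. Since $\mu_t$ is a deterministic function of past payoffs, they also hold for the sequence an adaptive adversary generates. ∎

For linear payoffs and affine maps on a convex body, one can play the mean of $\mu_t$. It has the same regret and moves by at most $5\,\mathrm{diam}(\mathcal X)/m$ per round in every norm.

**Q3: Approachability is harder.** The usual analysis of $\Phi$-regret uses only Blackwell's condition: for every weighting of the constraints, some strategy makes the weighted payoff nonpositive against all outcomes. This condition does not suffice for Theorem 4.2.

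Let the actions be $x\in[-1,1]$ and the outcomes $y\in[-2,2]$. Set $g(x,y)=1$ if $x\ge y$ and $g(x,y)=-1$ otherwise. Define
$$
r^\pm(x,y)=g(x,y)(x\mp1),\qquad
\mathrm{Err}_T=\max\Big\{0,\ \sum_tr^+(x_t,y_t),\ \sum_tr^-(x_t,y_t)\Big\}.
$$
For a probability vector $(w_+,w_-)$, the action $x=w_+-w_-$ makes $w_+r^++w_-r^-$ identically zero. Exponential weights thus gives error $O(\sqrt T)$, and batching gives $O(T/\sqrt S)$ with $S$ switches. In this problem batching is optimal.

**Theorem 5.2 (Separation).** Let $S\ge1$ be an integer and $T\ge28S$. Suppose a randomized learner has $\mathbb E\,\mathrm{Sw}_T\le S$ on every outcome sequence. Then on some fixed sequence,
$$\mathbb E\,\mathrm{Err}_T\ge\frac{T}{56\sqrt S}.$$
Consequently, the minimax value of $\mathbb E[\mathrm{Err}_T+\mathrm{Sw}_T]$ is $\Theta(T^{2/3})$.

**Proof:** See Appendix E.

## 6 Conclusion

With full information and an oblivious adversary, every finite deviation class admits the same trade-off between regret and switches as external regret, up to logarithmic factors. General approachability does not. With unit switching costs, our upper bound exceeds the $\sqrt{T\log|\Phi|}$ lower bound by a factor of $\log T$. We do not know whether some such factor is necessary.

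## Appendix A: Related Work

**1) Φ-regret.** Learning over deviations and playing a fixed point is the framework of Blum and Mansour (2007), Stoltz and Lugosi (2007) and Gordon et al. (2008). Zhang et al. (2024) and Cai et al. (2024) replace fixed-point computation by iterating the deviations, as we do. Efficient algorithms for linear swap regret are due to Farina and Pipis (2023), Daskalakis et al. (2025) and Anagnostides et al. (2026). Abernethy et al. (2011) relate regret minimization to the approachability problem of Blackwell (1956), without switching costs.

**2) Stability of fixed points.** Stability has been studied mainly to obtain fast rates in self-play. Chen and Peng (2020) treat swap deviations, and Anagnostides et al. (2023) treat trigger deviations. Pollatos and Marchesi (2026) treat linear deviations on polytopes. They stabilize the fixed point by mixing in a constant map, and balance stability against the resulting bias. We use the same kind of reset, familiar from PageRank, to sample a stationary law exactly.

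**3) Limited switching.** Our bit update is a lazy coupling in the manner of Kalai and Vempala (2005) and Geulen et al. (2010). High-probability bounds for external regret are due to Altschuler and Talwar (2018). Arora et al. (2012) use batching to control policy regret.

**4) Markov chains.** Lemma 4.5 is a dyadic estimate of the kind behind the Maxwell–Woodroofe condition in martingale approximation (Maxwell and Woodroofe, 2000; Peligrad and Utev, 2005). We prove the form we need directly.

## Appendix B: Helpful Lemmas

Set $u_t=0$ for $t>T$, so that the algorithm can run indefinitely without changing its regret. Throughout this appendix, condition on the history before one epoch. Then $w$, $P$ and $\nu$ are fixed. Since the adversary is oblivious, so are the next $m$ payoffs $v_1,\dots,v_m$.

For the analysis, run the bit for all $m$ rounds, so that it is independent of $\tau$. Draw one further copy of $\psi$, independent of everything else. Define
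$$
Z(\phi)=\sum_{t=1}^{\tau}\big[v_t(\phi(z_{B_t}))-v_t(z_{B_t})\big],
\qquad
q=\frac1m\sum_{t=1}^mQ(V_t).
$$
By stationarity, both $z_0$ and $z_1$ have law $\nu$.

### B.1 Proof of Lemma 4.5

By its definition, $\sqrt{\mathcal E}$ is a seminorm that vanishes on constants. Stationarity implies that $P$ is a contraction on $L^2(\nu)$ and that
$$
\mathcal E(f)=2\langle f,(I-P)f\rangle\le2\|f\|\,\|(I-P)f\|. \tag{3}
$$
Let $M_n=\frac1n\sum_{i=0}^{n-1}P^i$. Then
$$
(I-P)M_n=\tfrac1n(I-P^n),\qquad M_n-M_{2n}=\tfrac12M_n(I-P^n).
$$
Put $f_n=(M_n-M_{2n})V$ and $d_n=\|(I-P^n)V\|$. These identities give
$$
\|f_n\|\le \frac{d_n}2,\qquad \|(I-P)f_n\|=\frac{\|(I-P^n)^2V\|}{2n}\le \frac{d_n}n .
$$
So $\mathcal E(f_n)\le d_n^2/n$ by (3).

Since $V$ takes values in $[0,m]$, we have $\|M_mV-m/2\|\le m/2$ and $\|(I-P)M_mV\|\le1$. Applying (3) to $M_mV-m/2$ gives $\mathcal E(M_mV)\le m$.

Finally, $V=\sum_{j=0}^{J-1}f_{2^j}+M_mV$. The triangle and Cauchy–Schwarz inequalities yield
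$$
\sqrt{\mathcal E(V)}\le\sum_{j=0}^{J-1}2^{-j/2}d_{2^j}+\sqrt m\le J\sqrt{Q(V)}+\sqrt m .
$$
Squaring proves the lemma. ∎

### B.2 The mean of an epoch

**Lemma B.1.** $\mathbb EZ(\psi)\le-\dfrac q{8m}+\dfrac18$.

*Proof.* Fix $t$ and let $h=(I-P)v_t$. Averaging over $\psi$, the expected regret in round $t$ is
$$-\mathbb E\big[p_th(z_1)+(1-p_t)h(z_0)\big].$$
Stationarity gives $\mathbb Eh(z_0)=\mathbb Eh(z_1)=0$, and $z_0$ is independent of $p_t$. By (1), the expression equals
$$-\frac1{4m}\,\mathbb E\big[(V_{t-1}(a)-V_{t-1}(b))\,h(z_1)\big].$$
Given $(a,n)$, the points $b$ and $z_1$ are independent, and
$$
\mathbb E[V_{t-1}(a)-V_{t-1}(b)\mid a,n]=(I-P^n)V_{t-1}(a),
$$
$$
\mathbb E[h(z_1)\mid a,n]=M_nh(a)=\tfrac1n(I-P^n)v_t(a).
$$
The expected regret in round $t$ is therefore $-Q(V_{t-1},v_t)/(4m)$.

The form $Q$ is symmetric and bilinear. Also $Q(v_t)\le1$, because $|(I-P^n)v_t|\le1$. Hence for every $s\le m$,
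$$
2\sum_{t=1}^{s}Q(V_{t-1},v_t)=Q(V_s)-\sum_{t=1}^sQ(v_t)\ge Q(V_s)-m .
$$
Averaging over the independent uniform length $s=\tau$ proves the claim. ∎

### B.3 The second moment of an epoch

**Lemma B.2.** $\mathbb EZ(\psi)^2\le48J^2q+48m$.

*Proof.* For $k\in\{0,1\}$, let $F_t^k=V_t(\psi(z_k))-V_t(z_k)$. Put $H_t=|F^0_t|+|F^1_t|$ and $\xi_t=\mathbf 1\{B_{t+1}\ne B_t\}$. Summation by parts gives
$$
Z(\psi)=F_\tau^{B_\tau}+\sum_{t<\tau}\big(F_t^{B_t}-F_t^{B_{t+1}}\big),
\qquad\text{so}\qquad
|Z(\psi)|\le H_\tau+\sum_{t=1}^m\xi_tH_t .
$$
Condition on $\psi$ and on steps 2–4, which fixes every $H_t$. Each flip has probability at most $1/m$ given the past. Thus $\mathbb E\xi_t\le1/m$, and $\mathbb E\xi_s\xi_t\le1/m^2$ for $s\ne t$. Under this conditioning,
$$
\mathbb E\Big(\sum_t\xi_tH_t\Big)^2\le\frac1m\sum_tH_t^2+\Big(\frac1m\sum_tH_t\Big)^2\le\frac2m\sum_tH_t^2,
\qquad
\mathbb EH_\tau^2=\frac1m\sum_tH_t^2 .
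$$
Removing the conditioning gives $\mathbb EZ(\psi)^2\le\frac6m\sum_t\mathbb EH_t^2$.

Each $z_k$ has law $\nu$ and is independent of $\psi$. So $\mathbb E(F_t^k)^2=\mathcal E(V_t)$ and $\mathbb EH_t^2\le4\mathcal E(V_t)$. Lemma 4.5 finishes the proof. ∎

## Appendix C: Main Proof

### C.1 One epoch

We have $|\gamma Z|\le\gamma m\le1$, and $e^s\le1+s+s^2$ for $|s|\le1$. Since $48\gamma J^2=1/(8m)$, the terms in $q$ from Lemmas B.1 and B.2 cancel:
$$
\mathbb E\big[e^{\gamma Z(\psi)}-1\big]\le\gamma q\Big(48\gamma J^2-\frac1{8m}\Big)+\frac\gamma8+48\gamma^2m\le\frac\gamma4 .
$$
The map $\psi$ is the reset with probability $1/m$, and $e^{\gamma Z}-1\ge-\gamma m$ always. Removing the reset therefore gives
$$
\mathbb E\int\big(e^{\gamma Z(\phi)}-1\big)\,w(d\phi)\le\frac{\gamma/4+\gamma}{1-1/m}\le3\gamma. \tag{4}
$$

### C.2 The potential

Let $W_k=\int e^{\gamma R(\phi)}\pi(d\phi)$, with $R$ evaluated at the end of epoch $k$. Then $W_0=1$ and $W_k/W_{k-1}=\int e^{\gamma Z}\,dw$, where $Z$ and $w$ belong to epoch $k$. By (4), $Y_k=e^{-3\gamma k}W_k$ is a nonnegative supermartingale.

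Let $K\le T$ be the index of the epoch containing round $T$. It is a stopping time. We claim that
$$\log W_K\ge\gamma(\mathrm{Reg}_T-2)-\Lambda.$$
In case (a) of Assumption 4.1, keep only the largest term of $W_K$. In case (b), fix $\theta\in\Theta$. The set $(1-\frac1T)\theta+\frac1T\Theta$ has prior mass $T^{-D}$. On this set, concavity and $|R_T|\le T$ give $R_T\ge R_T(\phi_\theta)-2$. Taking the supremum over $\theta$ proves the claim. Hence
$$
\mathrm{Reg}_T\le\frac{\Lambda+\log Y_K}\gamma+3K+2. \tag{5}
$$
Optional stopping gives $\mathbb EY_K\le1$. Therefore $\mathbb E\log Y_K\le0$ and $\Pr(\log Y_K>\ell)\le e^{-\ell}$.

### C.3 Counting epochs and flips

Epoch lengths are independent, and $\mathbb Ee^{-\tau/m}\le\int_0^1e^{-s}ds\le e^{-1/3}$. Thus
$$\Pr(K>k)=\Pr(\tau_1+\dots+\tau_k<T)\le e^{T/m-k/3}.$$
Except with probability $e^{-\ell}$, we have $K\le1+3T/m+3\ell$.

Let $N_{\rm f}$ be the number of flips in the first $T$ rounds. The conditional bound $1/m$ gives $\mathbb Ee^{N_{\rm f}}\le e^{(e-1)T/m}$. Except with probability $e^{-\ell}$, we have $N_{\rm f}\le2T/m+\ell$.

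Since $\mathrm{Sw}_T\le K-1+N_{\rm f}$, a union bound and (5) prove the high-probability statement.

### C.4 Bounds in expectation

The first $K$ epochs have total length at most $T+m$, and $\mathbb E\tau\ge m/2$. Wald's identity gives $\mathbb EK\le2T/m+2$. Together with (5), this proves the first bound in (2).

Now take any window of $m$ consecutive rounds. Applying the same estimate from the first epoch that starts in the window shows that at most 4 epochs start there in expectation. An epoch starting in $\{t-m+1,\dots,t\}$ ends at round $t$ with probability $1/m$. So some epoch ends at $t$ with probability at most $4/m$. Adding the flip probability gives $\Pr(x_{t+1}\ne x_t)\le5/m$. This completes the proof of Theorem 4.2. ∎

## Appendix D: Proof of Corollary 4.3

(i) Let $m_*=\sqrt{cT/(\Lambda+\ell)}/\log T$. If $m_*<2$, the claim follows from the trivial bound $(1+c)T$. Otherwise, let $m$ be the largest power of two not exceeding $m_*$. Then $J=O(\log T)$, and Theorem 4.2 gives the claim. For the expectation, put $\ell=0$ in $m_*$ and use (2).

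(ii) Let $S'=\min\{S,\sqrt{T\Lambda}\log T\}$, and let $m$ be the least power of two that is at least $10T/S'$. Follow FORK until it has made $S$ switches, and keep the action fixed afterwards.

By Theorem 4.2 with $\ell=S'/8$, this changes the play with probability at most $3e^{-S'/8}$. The expected regret thus exceeds the bound in (2) by at most $6Te^{-S'/8}=O(T/S')$. The total is $O(T\Lambda\log^2T/S'+S')$, which is the stated bound. ∎

## Appendix E: Proof of Theorem 5.2

**Setup.** Set
$$L=\Big\lfloor\frac T{28S}\Big\rfloor,\qquad A=8L\sqrt S,\qquad\varepsilon=\frac{2L}A\le\frac14 .$$
We construct the outcomes from the *laws* of the learner's actions, so the resulting sequence is deterministic. For a fixed prefix of outcomes, define
$$
C=\sum_t\mathbb E[g(x_t,y_t)x_t],\qquad G=\sum_t\mathbb E\,g(x_t,y_t),\qquad\Pi=C+\frac{G^2}{2A}.
$$
At time $T$, Jensen's inequality gives $\mathbb E\,\mathrm{Err}_T\ge C+|G|$.

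Any prefix can be extended without decreasing $C+|G|$. To do so, use $y=-2$ if $G\ge0$ and $y=2$ otherwise. This raises $|G|$ by 1 and lowers $C$ by at most 1. Since $L\ge T/(56S)$, it suffices to find a prefix with $C+|G|\ge L\sqrt S$.

We build up to $28S$ blocks of length $L$, and stop as soon as a block ends with $|G|>A$.

**One block.** At the start of a block, put $\beta=-G/A\in[-1,1]$ and $\mathcal I=[\beta-\varepsilon,\beta+\varepsilon)$. Let $x$ be the first action of the block. Its law is determined by the prefix. Choose $\sigma\in\{\pm1\}$ such that
$$\sigma\,\mathbb E\big[(x-\beta)\mathbf 1\{x\in\mathcal I\}\big]\ge0,$$
and use the outcome $y=\beta-\sigma\varepsilon$ throughout the block. Let $\rho=\Pr(x\notin\mathcal I)$, and let $\kappa$ be the probability of a switch inside the block.

For $x'\in\mathcal I$ we have $g(x',y)=\sigma$. For $x'\notin\mathcal I$ we have $g(x',y)=\operatorname{sign}(x'-\beta)$. Hence
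$$h(x')=\min\{g(x',y)(x'-\beta),\ \varepsilon\}$$
equals $\sigma(x'-\beta)$ on $\mathcal I$ and $\varepsilon$ elsewhere. In particular, $|h|\le\varepsilon$ and $\mathbb Eh(x)\ge\varepsilon\rho$.

In every round $t$ of the block, $\Pr(x_t\ne x)\le\kappa$. Therefore
$$
\mathbb E[g(x_t,y)(x_t-\beta)]\ge\varepsilon(\rho-2\kappa),
\qquad
\sigma\,\mathbb E\,g(x_t,y)\ge1-2\rho-2\kappa .
$$
Using $(1-2s)_+^2\ge1-4s$, the change in $\Pi$ over the block satisfies
$$
\begin{aligned}
\Delta\Pi&=\sum_t\mathbb E[g(x_t,y)(x_t-\beta)]+\frac{(\Delta G)^2}{2A}\\
&\ge\frac{2L^2}A(\rho-2\kappa)+\frac{L^2}{2A}(1-4\rho-4\kappa)
=\frac{L^2}A\Big(\frac12-6\kappa\Big).
\end{aligned}
$$

**Summing over blocks.** The values of $\kappa$ sum to at most the expected number of switches on the completed sequence, which is at most $S$. After $k$ blocks,
$$\Pi\ge\frac{L}{8\sqrt S}\Big(\frac k2-6S\Big).$$
Note that $C+|G|=\Pi+|G|-G^2/(2A)$. There are two cases.

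- If all $28S$ blocks end with $|G|\le A$, then $C+|G|\ge\Pi\ge L\sqrt S$.
- Otherwise we stop with $A<|G|\le A+L\le3A/2$. Then $|G|-G^2/(2A)\ge3A/8$, so $C+|G|\ge3L\sqrt S-\frac34L\sqrt S\ge L\sqrt S$.

This proves the first statement.

For the second, suppose $\mathbb E[\mathrm{Err}_T+\mathrm{Sw}_T]\le S$ on every sequence, for an integer $S\ge1$. Then either $S>T/28$ or $S\ge T/(56\sqrt S)$. In both cases $S=\Omega(T^{2/3})$. Batching with $\Theta(T^{2/3})$ blocks gives the matching upper bound. ∎
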